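# Separate-Arm Weight Learning for Mediation Analysis under No Essential Heterogeneity: Matching Worst-Case Bounds over Finite Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The UNIT estimator of Faleh, Morelli and Brandt (2026) identifies a mediation coefficient by G-estimation. Its weight is a learned conditional average treatment effect (CATE) on the mediator. We determine, up to constants, the worst-case cost of learning this weight from the two arms separately instead of through a shared representation. We assume 1:1 randomization, a known covariate law, and sub-Gaussian errors and mediator surfaces of unit scale. The centred CATE is a multiple of one of $N$ known functions and has variance of order $V$, where $V$ is small and $N\ge V^{-8}$.

To reach a fixed correlation with the CATE, a shared representation needs order $\log N/V$ observations in the worst case. Separate-arm learners need order $\log N/V^2$. The lower bound covers every separate-arm learner, whatever the scale of its output, and holds in a linear Gaussian example. One separate-arm learner matches it for every dictionary.

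When the true outcome baseline is used in Stage 2, the best worst-case squared error of separate-arm UNIT is of order $1/(nV)+\log N/(n^2V^3)$ in probability, provided $nV\gtrsim\log N$ and this rate is $o(1/\log n)$. A shared representation attains the oracle variance, of order $1/(nV)$, once $nV\gg\log N$. The gain from sharing can therefore grow polynomially with $n$.

## 1 Introduction

A randomized trial can show that an intervention works without showing why. A tutoring programme may raise grades by increasing study time, but study time is not randomized, and motivation affects both. When such confounders go unrecorded, regressing the outcome on the mediator gives a biased answer.

Ten Have et al. (2007) addressed this problem by G-estimation under rank preservation. Zheng and Zhou (2015) weakened that assumption to a restriction on means, known as no essential heterogeneity (NEH). In both approaches the information comes from variation, across covariate values, in the effect of the treatment on the mediator. This CATE, written $\tau_M$, has to be learned before the estimating equation can be solved.

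Faleh, Morelli and Brandt (2026), henceforth FMB, learn it with TARNet (Shalit et al., 2017), a network whose two heads share a representation. They show that, under homoskedasticity, an estimated weight multiplies the oracle variance by $1/\operatorname{Corr}(\hat\tau_M,\tau_M)^2$. In their simulations, fitting each arm with its own network raises standard errors by about 30–40% at moderate sample sizes. The difference largely disappears by $n=10{,}000$, and FMB read it as a finite-sample benefit of pooling. This leaves open how large the benefit can be, and whether better separate-arm learners would remove it.

Existing theory for separate-arm learners, or T-learners, does not settle this. Künzel et al. (2019) and Curth and van der Schaar (2021a) bound the CATE error by the sum of the errors in the two arms. Kennedy (2023) and Curth and van der Schaar (2021b) explain how regularizing each arm for prediction creates spurious heterogeneity. Gao and Wang (2022) show that a joint analysis can detect a sparse difference between two dense regressions. None of these results excludes a pair of poor regression estimates whose errors cancel. Moreover, a lower bound on mean squared error would not suffice here, because G-estimation ignores the scale and the sign of the weight.

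Our proof uses the fact that a large difference between two inputs can be split into many small steps. This idea underlies communication lower bounds for approximating distances (Saks and Sun, 2002; Bar-Yossef et al., 2004). We combine it with Gaussian rotation (Pisier, 1986), random hyperplanes (Goemans and Williamson, 1995), soft covering (Wyner, 1975), and a dyadic treatment of comparisons in the spirit of Kwapień and Pełczyński (1970). The matching learner uses entropy-penalized aggregation (Koltchinskii, 2009). It makes each arm's residual nearly orthogonal to a dictionary, as in the regularity lemma of Trevisan et al. (2009). Cross-fitted instruments are analysed by Chen et al. (2020).

**Contributions.** We make three contributions, all within the finite-dictionary model of Section 2. First, we construct a linear Gaussian trial in which every separate-arm learner has expected squared correlation at most of order $V+nV^2/\log N$. A two-dimensional TARNet trained on the factual loss has correlation close to one in the same trial once $nV\gg\log N$. Second, we show that the lower bound is attained, up to constants, for every dictionary when $nV\gtrsim\log N$. Third, we carry both bounds through to the mediation coefficient, with the true outcome baseline used in Stage 2.

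**Outline.** Section 2 sets out the model. Section 3 states the bounds, Section 4 evaluates them in four scenarios, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Causal Framework

### 2.1 Model and potential outcomes

We observe $n$ independent copies of $(X,T,M,Y)$, where $M=M(T)$, $Y=Y(T,M)$ and

$$
M(t)=\mu_t(X)+U+\varepsilon_M,\qquad Y(t,m)=g(X)+\theta_1t+\theta_2m+U+\varepsilon_Y. \tag{1}
$$

This has the form of FMB's reference simulation model. The confounder $U$ is unobserved. The structural error $\zeta=U+\varepsilon_Y$ does not depend on $(t,m)$, so NEH holds. The mediator CATE is $\tau_M=\mu_1-\mu_0$.

We write $Z=T-\frac12$, $u=U+\varepsilon_M$ and $\sigma_\zeta^2=\operatorname{Var}\zeta$. Norms, inner products and correlations of functions refer to the covariate law $P_X$. The correlation of a constant function is taken to be zero. The sub-Gaussian norm is $\|R\|_{\psi_2}=\inf\{s:\mathbb E e^{R^2/s^2}\le2\}$. The symbols $c$ and $C$ denote positive universal constants that may change from line to line.

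### 2.2 Overview of the two stages

Split the sample into a fixed number $K\ge2$ of equal folds.

**Stage 1.** For each fold $k$, fit $\hat\tau_M^{(-k)}$ to the values of $(X,T,M)$ outside that fold. For a unit $i$ in fold $k$, put $w_i=\hat\tau_M^{(-k)}(X_i)$.

**Stage 2.** Solve

$$
\sum_i Z_i\,(1,w_i)^\top\{Y_i-g(X_i)-\theta_1T_i-\theta_2M_i\}=0 .
$$

We use the true $g$ in order to isolate the effect of the weight. Let $\bar w$ be the mean of $w_i$ over treated units, and let $\tilde w_i=w_i-\bar w$. Since $\sum_iZ_i\tilde w_iT_i=0$,

$$
\hat\theta_2-\theta_2=\frac{\sum_iZ_i\tilde w_i\zeta_i}{\sum_iZ_i\tilde w_iM_i}. \tag{2}
$$

If the system is singular, we count the error as infinite.

### 2.3 Assumptions

**Assumption 1 (Randomization and errors).** The variables $X,T,U,\varepsilon_M,\varepsilon_Y$ are independent. We have $T\sim\text{Bernoulli}(1/2)$, $\varepsilon_M,\varepsilon_Y\sim\mathcal N(0,1)$, $\mathbb EU=0$ and $\|U\|_{\psi_2}\le2$.

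**Assumption 2 (Mediator surfaces).** The dictionary $\varphi_1,\dots,\varphi_N$ consists of functions with mean zero, variance one and $\|\varphi_j(X)\|_{\psi_2}\le2$. Both surfaces satisfy $\|\mu_t(X)\|_{\psi_2}\le2$. For some unknown $\bar\tau$, $a$ and $J$,

$$
\tau_M=\bar\tau+a\varphi_J,\qquad V\le a^2\le3V .
$$

The law $P_X$, the dictionary and $V$ are known.

The dictionary functions may be nonlinear and arbitrarily correlated. No smoothness or sparsity is imposed on either surface. Since the mediator has variance of order one, $V$ plays the role of FMB's $\tau$-share. We write $\tau_c=a\varphi_J$.

**Assumption 3 (Parameter range).**

- (i) $V\le V_0$ and $N\ge V^{-8}$.
- (ii) $nV\ge C_0\log N$.

Here $V_0\le1/8$ is a sufficiently small universal constant and $C_0$ is a sufficiently large one.

**Remark 1.** Up to its constant, part (ii) is needed by any learner in the worst case. Take $X\sim\mathcal N(0,I_N)$, $\varphi_j(x)=x_j$, $\mu_0=0$ and $\mu_1=\sqrt Vx_J$, with $J$ uniform. The Stage-1 data have Kullback–Leibler divergence at most $nV/4$ from the model with $\mu_1=0$. The squared correlations $r_j$ of $\hat\tau_M$ with the $\varphi_j$ sum to at most one, so $N^{-1}\sum_jN^{r_j}\le2$. The Donsker–Varadhan inequality then gives $\mathbb Er_J\le(nV/4+\log2)/\log N$.

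Our rates are expressed through

$$
\rho=\min\{1,\ nV^2/\log N\}.
$$

## 3 Methods: Limits of Separate-Arm Weight Estimation

### 3.1 From separate regressions to a class of learners

Let $\mathcal O$ contain the covariates and treatment assignments of all training units, together with an independent random seed. Let $\mathbf M_t$ contain the training values of the mediator in arm $t$. A *separate-arm learner* is any rule

$$
\hat\tau_M=A_1(\mathbf M_1,\mathcal O)-A_0(\mathbf M_0,\mathcal O), \tag{3}
$$

where $A_0$ and $A_1$ are measurable and return square-integrable functions of $x$.

This class contains FMB's ridge, random-forest and two-network learners when they are tuned within each arm. It also allows common initializations and representations learned from the pooled covariates. The two terms need not estimate $\mu_0$ and $\mu_1$, and they may be arbitrarily large or discontinuous in the data.

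### 3.2 A lower bound for every separate-arm learner

**Proposition 1 (Lower bound).** *Suppose Assumptions 1 and 3(i) hold. Let $d=\lfloor\log N/(4V)\rfloor$ and $P_X=\mathcal N(0,I_d)$. There are a dictionary of $N$ linear functions and a prior $\Pi$ on pairs of linear surfaces satisfying Assumption 2 such that, for every $n$ and every separate-arm learner,*

$$
\mathbb E_\Pi\operatorname{Corr}(\hat\tau_M,\tau_M)^2\le C\left(V+\frac{nV^2}{\log N}\right).
$$

We call this model the *hard family*. Under Assumption 3(ii) the bound is at most $C\rho$, and $d$ is smaller than $n$. The difficulty is therefore not that the surfaces are too complex to estimate. From within one arm, a move along a dictionary element looks like a move in a generic direction of $\mathbb R^d$. The learner has to track order $d$ directions, and their estimation noise remains after subtraction.

**Remark 2.** FMB's normality result assumes $\|\hat\tau_M-\tau_M\|=o_p(n^{-1/4})$. No separate-arm learner meets this condition uniformly over our models. Take $N\ge n^5$ with $\log N=o(n)$, and $V=c(\log N/n)^{1/2}$ with $c$ small. We always have $\|\hat\tau_M-\tau_M\|^2\ge V(1-\operatorname{Corr}^2)$. By Proposition 1, for large $n$ the error is then at least of order $(\log N/n)^{1/4}$ with probability at least $1/2$.

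### 3.3 Learners that attain the bounds

For a training sample of size $m$, define

$$
\hat\ell_t(f)=\frac2m\sum_{i:T_i=t}M_if(X_i).
$$

This is an unbiased estimate of $\langle\mu_t,f\rangle$.

**Separate-arm aggregation.** List the functions $\pm\varphi_j$ as $\chi_1,\dots,\chi_{2N}$, and set

$$
\delta=\min\left\{\frac1{16},\left(\frac{\log N}{nV^2}\right)^{1/3}\right\},\qquad L=\frac1{\delta\sqrt V},\qquad\gamma=\frac1{\log(2N)}.
$$

For a probability vector $\pi$, put $f_\pi=L\sum_j\pi_j\chi_j$. Arm $t$ minimizes

$$
\tfrac12\|f_\pi\|^2-\hat\ell_t(f_\pi)+\gamma\sum_j\pi_j\log\pi_j \tag{4}
$$

over $\pi$ and returns the resulting function $\hat f_t$. The estimate is $\hat\tau_M=\hat f_1-\hat f_0$.

**Shared selection.** Choose $\hat\jmath$ to maximize $|\hat\ell_1(\varphi_j)-\hat\ell_0(\varphi_j)|$. Use the shared representation $\Phi=\varphi_{\hat\jmath}$ with heads $h_t(z)=\hat\ell_t(\Phi)z$. The estimate is $\hat\tau_M=h_1(\Phi)-h_0(\Phi)$.

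**A two-dimensional TARNet.** For the hard family, take

$$
\Phi(x)=(\beta^\top x,\ \varphi_j(x)),\qquad h_t(z_1,z_2)=z_1+(t-\tfrac12)\,b\,z_2 .
$$

Minimize the factual loss $\sum_i\{M_i-h_{T_i}(\Phi(X_i))\}^2$ over $(\beta,b,j)$.

**Proposition 2 (Upper bounds).** *Suppose Assumptions 1–3 hold and $n/2\le m\le n$. Write $\operatorname{Corr}$ for $\operatorname{Corr}(\hat\tau_M,\tau_M)$.*

*(i) For every covariate law and dictionary, separate-arm aggregation satisfies*

$$
\mathbb E\operatorname{Corr}^2\ge c\rho,\qquad\mathbb E[1-\operatorname{Corr}^2]\le C\left(\frac{\log N}{nV^2}\right)^{1/3}.
$$

*(ii) For every covariate law and dictionary, shared selection satisfies*

$$
\mathbb E[1-\operatorname{Corr}^2]\le C\left(\frac{\log N}{nV}\right)^{1/2}.
$$

*(iii) On the hard family, the two-dimensional TARNet satisfies*

$$
\mathbb E[1-\operatorname{Corr}^2]\le C\,\frac{\log N}{nV}.
$$

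Consider the worst-case sample size needed to reach $\mathbb E\operatorname{Corr}^2\ge1/2$. By Remark 1 and Propositions 1 and 2, it is of order $\log N/V$ for unrestricted learners and of order $\log N/V^2$ for separate-arm learners. Part (i) also shows that a T-learner can exploit a simple CATE even when neither surface can be estimated consistently.

### 3.4 Consequences for G-estimation

**Proposition 3 (Stage-2 error).** *Suppose Assumptions 1–3 hold and $\hat\theta_2$ is computed as in Section 2.2. In parts (ii) and (iii), $n\to\infty$ along any sequence of such models.*

*(i) On the hard family, suppose each fold's weight is fitted by any separate-arm learner. Then, with the surfaces drawn from $\Pi$,*

$$
\Pr\left\{|\hat\theta_2-\theta_2|\ge\frac{c}{\sqrt{nV\rho+K\log n}}\right\}\ge\frac12 .
$$

*(ii) If $nV\rho/\log n\to\infty$, separate-arm aggregation gives $\hat\theta_2-\theta_2=O_p\{(nV\rho)^{-1/2}\}$.*

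*(iii) The oracle limit*

$$
\frac{\sqrt n\,|a|}{2\sigma_\zeta}(\hat\theta_2-\theta_2)\xrightarrow{d}\mathcal N(0,1)
$$

*holds for separate-arm aggregation if $nV^2/\log N\to\infty$. It holds for shared selection, and for the two-dimensional TARNet on the hard family, if $nV/\log N\to\infty$.*

Part (i) concerns the estimator itself. It does not rely on an asymptotic variance formula or on any stability of the learner.

## 4 Four Scenarios

Table 1 evaluates Proposition 3 on the hard family. All entries are consequences of the proposition; we have not run simulations.

**Table 1.** Order of $|\hat\theta_2-\theta_2|$ in probability.

| Scenario | $V$ | $\log N$ | Order of $d$ | Shared | Best separate-arm |
|---|---|---|---|---|---|
| A | fixed | fixed | $1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| B | $n^{-1/3}$ | $n^{1/2}$ | $n^{5/6}$ | $n^{-1/3}$ | $n^{-1/4}$ |
| C | $n^{-3/5}$ | $6\log n$ | $n^{3/5}\log n$ | $n^{-1/5}$ | $n^{-1/10}\sqrt{\log n}$ |
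| D | $n^{-2/3}$ | $6\log n$ | $n^{2/3}\log n$ | $n^{-1/6}$ | at least $1/\sqrt{\log n}$ |

**A: a fixed model.** Both approaches reach the oracle variance. This agrees with the closing gap that FMB observe.

**B: a rich dictionary.** The ratio of the errors grows like $n^{1/12}$.

**C and D: weak heterogeneity.** Here the dictionary has polynomial size. The shared representation remains oracle efficient. Separate-arm weights give roughly half the exponent in C, and no polynomial rate in D.

## 5 Discussion

### 5.1 Summary of findings

Suppose $nV\gg\log N$ and $nV\rho\gg\log n$. In the worst case, the best separate-arm weight then inflates the Stage-2 error by a factor of order

$$
\rho^{-1/2}=\max\left\{1,\sqrt{\frac{\log N}{nV^2}}\right\}.
$$

The example shows that this factor can diverge. The upper bound shows that, in this range, a well-chosen separate-arm learner never loses more than order $V^{-1/2}$.

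### 5.2 Shared representation versus separate arms

Each arm contains half of the observations, which might suggest that separation costs a factor of two in sample size. The worst-case factor is instead of order $1/V$, the ratio of mediator variance to CATE variance. Sharing matters most when heterogeneity is weak. The largest ratio that FMB report between their two networks, 1.71, also occurs in their weak-heterogeneity scenario.

The Stage-1 gap does not require $V\to0$. Fix a small $V$ and let $\log N$ be a suitable multiple of $nV$. Propositions 1 and 2 then give a gap that persists for all large $n$.

### 5.3 Limitations and future research

**Scope of the lower bound.** It is a worst-case statement, and many dictionaries will show a smaller gap or none. It does not cover rules outside (3), such as the X-learner or tuning that uses mediator values from both arms. The constants are not calibrated to FMB's simulation.

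**Trained networks.** Proposition 2(iii) concerns the global minimizer of a small TARNet whose heads have a common first coefficient. We do not show that a deep network trained by gradient descent achieves the same gain.

**Known quantities.** The upper bounds use $P_X$ and, for separate-arm aggregation, $V$. Proposition 3 uses the true $g$. We have not analysed estimation of these quantities.

**Remaining gaps.** We do not claim that the exponents $1/3$ and $1/2$ in Proposition 2 are optimal. When $nV\rho$ is at most of order $\log n$, Proposition 3(i) excludes polynomial rates but does not prove inconsistency.

### 5.4 Conclusion

Over finite dictionaries, learning the NEH weight from separate arms raises the worst-case sample size from order $\log N/V$ to order $\log N/V^2$. No choice of base learner avoids this cost, and a suitable one pays no more.

## Appendix A. Detailed Derivation: The Lower Bound

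### A.1 Notation and standard facts

Let $\mathcal S$ be the set of positive semidefinite matrices with trace at most one. We use the following facts from Vershynin (2018, Chapters 2 and 4). In each, the sub-Gaussian norms involved are bounded by a universal constant.

- **(F1)** Let $\eta$ be a centred average of $m$ independent copies of a product of two sub-Gaussian variables. Then $\mathbb Ee^{\lambda\eta}\le e^{C\lambda^2/m}$ for $|\lambda|\le cm$. Also $\Pr(|\eta|>x)\le2e^{-cm\min(x,x^2)}$.
- **(F2)** The maximum of the squares of $r\ge2$ sub-Gaussian variables has expectation at most $C\log r$. A linear combination of independent centred sub-Gaussian variables, with a unit coefficient vector, is sub-Gaussian.
- **(F3)** Let an $m\times p$ matrix have independent isotropic sub-Gaussian rows. Its squared operator norm has expectation at most $C(m+p)$. If $p\le cm$, its smallest singular value is at least $\sqrt m/2$ with probability at least $1-2e^{-cm}$.

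### A.2 Comparisons are sensitive to few directions

The first lemma is where separation of the arms is used. Its constant does not depend on the dimensions or on the functions.

**Lemma 1.** *Let $\xi_0,\xi_1$ be independent standard Gaussian vectors. Let $H_t$ and $H_t'$ be real measurable functions of $\xi_t$, and put*

$$
\kappa=\operatorname{sgn}(H_1-H_0)\operatorname{sgn}(H_1'-H_0').
$$

*There are matrices $S_t\in\mathcal S$, with $S_t$ determined by the functions $(H_t,H_t')$ alone, such that for all vectors $b_0,b_1$,*

$$
\big|\mathbb E[\kappa\,\langle\xi_1,b_1\rangle\langle\xi_0,b_0\rangle]\big|\le100\,(b_1^\top S_1b_1)^{1/2}(b_0^\top S_0b_0)^{1/2}.
$$

*Proof.* **Step 1 (Ranks).** Apply the probability integral transform, using independent auxiliary uniform variables to break ties. This gives $H_t=Q_t(p_t)$ and $H_t'=Q_t'(p_t')$ almost surely, where $p_t,p_t'$ are uniform on $(0,1)$ and $Q_t,Q_t'$ are nondecreasing. The variables belonging to different arms remain independent.

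Let $\mathcal F_{t,l}$ be generated by the first $l$ binary digits of $p_t$ and $p_t'$. It has at most $4^l$ atoms. Put $\kappa_l=\mathbb E[\kappa\mid\mathcal F_{0,l},\mathcal F_{1,l}]$.

**Step 2 (Approximation).** The function $\operatorname{sgn}\{Q_1(p_1)-Q_0(p_0)\}$ is nondecreasing in $p_1$, is nonincreasing in $p_0$, and takes at most three values. Divide the unit square into $4^l$ dyadic squares. Along each antidiagonal the function is monotone from one square to the next, so it is nonconstant on at most two of them. It is therefore nonconstant on at most $2^{l+2}$ squares, which have total probability at most $2^{2-l}$.

The same holds for the primed comparison. Hence $\|\kappa-\kappa_l\|_2^2\le2^{3-l}$, and

$$
\|\kappa_l-\kappa_{l-1}\|_2\le\|\kappa-\kappa_{l-1}\|_2\le4\cdot2^{-l/2}.
$$

**Step 3 (Trace bound).** Let $E$ be an event of positive probability and let $x=\mathbb E[\xi_t\mid E]$. By Jensen's inequality,

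$$
e^{\|x\|^2}\le\mathbb E[e^{\langle x,\xi_t\rangle}\mid E]\le e^{\|x\|^2/2}/\Pr(E).
$$

Thus $\|x\|^2\le2\log\{1/\Pr(E)\}$. Let $S_{t,l}$ be the second-moment matrix of $\mathbb E[\xi_t\mid\mathcal F_{t,l}]$. Averaging over the atoms gives $\operatorname{tr}S_{t,l}\le2\log4^l\le3l$.

**Step 4 (Summation).** The constant $\kappa_0$ contributes zero, and $\kappa_l\to\kappa$ in $L^2$. In the term containing $\kappa_l-\kappa_{l-1}$, independence lets us replace each $\xi_t$ by $\mathbb E[\xi_t\mid\mathcal F_{t,l}]$. By the Cauchy–Schwarz inequality, the left side of the lemma is at most

$$
4\sum_{l\ge1}2^{-l/2}(b_1^\top S_{1,l}b_1)^{1/2}(b_0^\top S_{0,l}b_0)^{1/2}.
$$

Put $S_t=\frac1{25}\sum_l2^{-l/2}S_{t,l}$. This lies in $\mathcal S$ because $3\sum_ll\,2^{-l/2}<25$. A second application of the Cauchy–Schwarz inequality finishes the proof. ∎

### A.3 Construction of the hard family

Choose $\alpha\in(0,\pi/2)$ with $\sin^2\alpha=V/2$. Assumption 3(i) gives

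$$
d\ge\frac{\log N}{8V}\ge\frac1V .
$$

Given vectors $W_1,\dots,W_N\in\mathbb R^d$, let $W$ be uniform on this list. Let $G\sim\mathcal N(0,I_d)$ be independent of $W$. For $|s|\le\alpha$ define

$$
\nu_s=G\cos s+W\sin s,\qquad\dot\nu_s=-G\sin s+W\cos s .
$$

Let $\mathcal B$ be the event that $\|W\|^2\notin[d/2,3d/2]$ or $\max(\|\nu_\alpha\|^2,\|\nu_{-\alpha}\|^2)>3d/2$.

**Lemma 2.** *There are nonzero $W_1,\dots,W_N$ and a measurable function $\Gamma$ with the following properties.*

- *(a) $\mathbb E\{\dot\nu_s^\top S(\nu_s)\dot\nu_s\}^2\le\Gamma(s)$ for every measurable map $S:\mathbb R^d\to\mathcal S$.*
- *(b) $\Gamma(\alpha)+\Gamma(-\alpha)+(2\alpha)^{-1}\int_{-\alpha}^\alpha\Gamma(s)\,ds\le C$.*
- *(c) $\Pr(\mathcal B)\le C/d$.*

*Proof.* **Step 1 (A bound for any list).** Fix $s$. Let $r(\nu,w)$ be the density of $\mathcal N(w\sin s,I_d\cos^2s)$ relative to $\mathcal N(0,I_d)$. Let $v(\nu,w)=(w-\nu\sin s)/\cos s$, so that $\dot\nu_s=v(\nu_s,W)$. With $\nu$ and $\xi$ standard Gaussian, define the tensor

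$$
D_s(\nu)=\frac1N\sum_jr(\nu,W_j)\,v(\nu,W_j)^{\otimes4}-\mathbb E\,\xi^{\otimes4}.
$$

For $S\in\mathcal S$ we have $\mathbb E(\xi^\top S\xi)^2\le3$ and $\|S\otimes S\|_F\le1$. Hence (a) holds with $\Gamma(s)=3+\mathbb E_\nu\|D_s(\nu)\|_F$.

**Step 2 (A random list).** Draw the $W_j$ independently from $\mathcal N(0,I_d)$. When $W$ is itself standard Gaussian, $\nu_s$ and $\dot\nu_s$ are independent standard Gaussian vectors. Consequently $D_s(\nu)$ has mean zero for every $\nu$. For independent standard Gaussian $\nu$ and $W_1$,

$$
\mathbb E\|D_s(\nu)\|_F^2\le\frac1N\mathbb E[r^2\|v\|^8]\le\frac1N(\mathbb Er^3)^{1/2}(\mathbb E[r\|v\|^{16}])^{1/2}.
$$

Here $\mathbb E[r\|v\|^{16}]=\mathbb E\|\xi\|^{16}\le Cd^8$.

The density ratio of $\mathcal N(0,\lambda)$ to $\mathcal N(0,1)$ has third moment $\lambda^{-1}(3-2\lambda)^{-1/2}$. Each coordinate pair of $(\nu_s,W)$ has covariance eigenvalues $1\pm\sin s$. Since $\sin^2s\le V/2\le1/16$,

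$$
\mathbb Er^3=(1-\sin^2s)^{-d}(1-4\sin^2s)^{-d/2}\le e^{4d\sin^2s}\le e^{2dV}.
$$

It follows that $\mathbb E\|D_s(\nu)\|_F^2\le Cd^4e^{dV}/N$. We have $e^{dV}\le N^{1/4}$ and $d^4\le V^{-4}(\log N)^4\le CN^{3/4}$. So $\mathbb E\Gamma(s)\le C$ for every $s$.

**Step 3 (Choice of a list).** Averaged over the list, $W$ and $\nu_{\pm\alpha}$ are standard Gaussian. Chebyshev's inequality bounds the average of $\Pr(\mathcal B)$ by $24/d$. The sum of $d\Pr(\mathcal B)$ and the left side of (b) therefore has bounded expectation. Some list of nonzero vectors makes this sum at most $C$. ∎

Fix such a list and put

$$
\varphi_j(x)=\frac{W_j^\top x}{\|W_j\|},\qquad\mu_1(x)=\frac{\nu_\alpha^\top x}{\sqrt d},\qquad\mu_0(x)=\frac{\nu_{-\alpha}^\top x}{\sqrt d}.
$$

With $e=W/\|W\|$, we have $\tau_M(x)=a\,e^\top x$ and $a^2=2V\|W\|^2/d$. A standard Gaussian variable has $\psi_2$-norm $\sqrt{8/3}$, so Assumption 2 holds outside $\mathcal B$.

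Let $\Pi$ be the law of $(G,W)$ conditional on the complement of $\mathcal B$. For small $V_0$ we have $\Pr(\mathcal B)\le CV\le1/2$. Conditioning therefore increases nonnegative expectations by a factor of at most two.

### A.4 Proof of Proposition 1

We prove a vector version, which is also needed for Stage 2.

**Lemma 3.** *Let $q_t(\mathbf M_t,\mathcal O)\in\mathbb R^d$ be measurable and let $\Delta=q_1-q_0$. Put $\Psi=\langle\Delta,e\rangle^2/\|\Delta\|^2$, with $\Psi=0$ if $\Delta=0$. Then*

$$
\mathbb E_\Pi\Psi\le C\,(V+nV^2/\log N).
$$

*Proof.* It suffices to use the unconditioned law of $(G,W)$. Condition on $\mathcal O$ and on all the $U_i$, which are independent of $(G,W)$.

Let $\mathbf X$ be the covariate matrix, and let $B_t$ be the rows of $\mathbf X/\sqrt d$ that belong to arm $t$. Put $\Lambda=\|\mathbf X\|_{\rm op}^2/d$. After subtracting the $U_i$, we may regard $q_t$ as a function of a vector $y_t$, where

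$$
y_1=B_1\nu_s+\xi_1,\qquad y_0=B_0\nu_{s'}+\xi_0,
$$

the $\xi_t$ are independent standard Gaussian vectors, and $(s,s')=(\alpha,-\alpha)$. Let $F(s,s')$ be the expectation of $\Psi$ for general $(s,s')$.

**Step 1 (Four corners).** Since $\Psi$ is bounded, we may differentiate the Gaussian densities under the expectation:

$$
\partial_s\partial_{s'}F=\mathbb E\big[\Psi\,\langle\xi_1,B_1\dot\nu_s\rangle\langle\xi_0,B_0\dot\nu_{s'}\rangle\big]. \tag{5}
$$

Integrate over $[-\alpha,\alpha]^2$ and use $F(-\alpha,\alpha)\ge0$. This gives

$$
F(\alpha,-\alpha)\le F(\alpha,\alpha)+F(-\alpha,-\alpha)+\iint|\partial_s\partial_{s'}F|. \tag{6}
$$

**Step 2 (Equal surfaces).** Let $s=s'\in\{\alpha,-\alpha\}$. Put $o=\Delta/\|\Delta\|$, with $o=0$ if $\Delta=0$. Given $\nu_s$, the vector $o$ is independent of $\dot\nu_s$. Lemma 2(a), applied to $S(\nu_s)=\mathbb E[oo^\top\mid\nu_s]$, gives $\mathbb E\langle o,\dot\nu_s\rangle^2\le\Gamma(s)^{1/2}$.

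We also have $W=\nu_s\sin s+\dot\nu_s\cos s$. Outside $\mathcal B$, therefore,

$$
\Psi\le\frac2d\big\{V\|\nu_s\|^2+2\langle o,\dot\nu_s\rangle^2\big\}\le3V+\frac4d\langle o,\dot\nu_s\rangle^2 .
$$

Lemma 2 and $1/d\le V$ give $F(s,s)\le CV$.

**Step 3 (Removing the scale).** Let $z,z'$ be independent standard Gaussian vectors in $\mathbb R^d$, independent of everything else. We have $\mathbb E_z[z\operatorname{sgn}\langle z,\Delta\rangle]=\sqrt{2/\pi}\,\Delta/\|\Delta\|$, read as zero if $\Delta=0$. Hence

$$
\Psi=\frac\pi2\,\mathbb E_{z,z'}\big[\langle z,e\rangle\langle z',e\rangle\operatorname{sgn}\langle z,\Delta\rangle\operatorname{sgn}\langle z',\Delta\rangle\big]. \tag{7}
$$

Each sign compares a scalar computed in one arm with a scalar computed in the other.

**Step 4 (The mixed derivative).** Insert (7) into (5) and condition on $(G,W,z,z')$. Apply Lemma 1 with $H_t=\langle z,q_t(y_t)\rangle$ and $H_t'=\langle z',q_t(y_t)\rangle$. The matrix $S_1$ depends only on $(\nu_s,z,z')$, and $S_0$ depends only on $(\nu_{s'},z,z')$. Both are measurable in these arguments, by their construction. Put

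$$
\omega_1=\dot\nu_s^\top B_1^\top S_1B_1\dot\nu_s,\qquad\omega_0=\dot\nu_{s'}^\top B_0^\top S_0B_0\dot\nu_{s'}.
$$

We have $\operatorname{tr}(B_t^\top S_tB_t)\le\Lambda$. Lemma 2(a), applied conditionally on $(z,z')$, gives $\mathbb E\omega_1^2\le\Lambda^2\Gamma(s)$ and $\mathbb E\omega_0^2\le\Lambda^2\Gamma(s')$.

Since $\mathbb E[\langle z,e\rangle^2\langle z',e\rangle^2]=1$, Hölder's inequality yields

$$
|\partial_s\partial_{s'}F|\le C\,\mathbb E\big[|\langle z,e\rangle\langle z',e\rangle|\sqrt{\omega_1\omega_0}\big]\le C\Lambda\,\Gamma(s)^{1/4}\Gamma(s')^{1/4}.
$$

By Lemma 2(b) and Jensen's inequality, the integral in (6) is at most $C\Lambda\alpha^2\le C\Lambda V$.

**Step 5 (Averaging over the design).** We have shown that $F(\alpha,-\alpha)\le CV(1+\Lambda)$. By (F3), $\mathbb E\Lambda\le C(1+n/d)\le C(1+nV/\log N)$. ∎

For Proposition 1, take $q_t=\int x\,A_t(x)\,dP_X(x)$. Then $\operatorname{Cov}(\hat\tau_M,\varphi_J)=\langle\Delta,e\rangle$, and Bessel's inequality gives $\operatorname{Var}\hat\tau_M\ge\|\Delta\|^2$. Thus $\operatorname{Corr}^2\le\Psi$, and Lemma 3 applies. ∎

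## Appendix B. Detailed Derivation: The Upper Bounds

All three learners return centred functions, so

$$
1-\operatorname{Corr}^2\le\|\hat\tau_M-\tau_c\|^2/a^2 . \tag{8}
$$

Put $\eta_{t,j}=\hat\ell_t(\chi_j)-\langle\mu_t,\chi_j\rangle$. Fact (F1) applies to each $\eta_{t,j}$. Assumption 2 implies $\|\mu_t\|^2\le4$.

### B.1 Proof of Proposition 2(i)

Let $\hat\pi_t$ minimize (4). Let $\pi_t^*$ minimize the same criterion with $\langle\mu_t,\cdot\rangle$ in place of $\hat\ell_t$, and let $f_t^*$ be the corresponding function. Both minimizers are unique and lie in the interior of the simplex. Their first-order conditions are

$$
\pi^*_{t,j}\propto\exp\Big\{\frac L\gamma\langle\mu_t-f_t^*,\chi_j\rangle\Big\},\qquad
\hat\pi_{t,j}\propto\exp\Big\{\frac L\gamma\big(\langle\mu_t-\hat f_t,\chi_j\rangle+\eta_{t,j}\big)\Big\}. \tag{9}
$$

**Step 1 (Residuals are nearly orthogonal to the dictionary).** Suppose $\pi_j\propto e^{x_j/\gamma}$. Then

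$$
\max_jx_j\le\gamma\log\sum_je^{x_j/\gamma}=\sum_j\pi_jx_j-\gamma\sum_j\pi_j\log\pi_j\le\sum_j\pi_jx_j+1 .
$$

For every $f$ we also have $\langle\mu_t-f,f\rangle\le\|\mu_t\|^2/4\le1$. Apply these two bounds to (9). As the $\chi_j$ come in opposite pairs,

$$
\max_j|\langle\mu_t-f_t^*,\chi_j\rangle|\le\frac2L,\qquad\max_j|\langle\mu_t-\hat f_t,\chi_j\rangle|\le\frac2L+2\|\eta_t\|_\infty . \tag{10}
$$

**Step 2 (The biases cancel).** Put $D=f_1^*-f_0^*$, which is centred. By (9),

$$
\langle\tau_c-D,D\rangle=\gamma\sum_j(\pi^*_{1,j}-\pi^*_{0,j})(\log\pi^*_{1,j}-\log\pi^*_{0,j})\ge0 .
$$

Together with (10), this gives

$$
\|\tau_c-D\|^2\le\langle\tau_c-D,\tau_c\rangle\le4|a|/L\le4\delta a^2 . \tag{11}
$$

**Step 3 (Sampling error).** Drop the index $t$. Subtract the logarithms of the two expressions in (9), and sum against $\hat\pi_j-\pi_j^*$. This gives

$$
\|\hat f-f^*\|^2+\gamma\{\mathrm{KL}(\hat\pi\|\pi^*)+\mathrm{KL}(\pi^*\|\hat\pi)\}=L\sum_j(\hat\pi_j-\pi_j^*)\eta_j .
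$$

By the Donsker–Varadhan inequality,

$$
\|\hat f-f^*\|^2\le\gamma\log\sum_j\pi_j^*e^{L\eta_j/\gamma}-L\sum_j\pi_j^*\eta_j .
$$

We check that $L/\gamma\le cm$, as (F1) requires. If $\delta=1/16$, this follows from Assumption 3(ii). Otherwise $L/\gamma\le2\delta^2V^{3/2}n$, and it follows from $V\le V_0$.

Now take expectations. Jensen's inequality and (F1) give $\mathbb E\|\hat f-f^*\|^2\le CL^2/(\gamma m)$. Combining this with (11),

$$
\mathbb E\|\hat\tau_M-\tau_c\|^2\le Ca^2\left(\delta+\frac{\log N}{\delta^2nV^2}\right). \tag{12}
$$

If $\delta<1/16$, the right side is at most $Ca^2\delta$, and (8) gives the second claim. If $\delta=1/16$, that claim is trivial for large $C$. In both cases (12) implies

$$
\mathbb E\|\hat\tau_M\|^2\le Ca^2/\rho . \tag{13}
$$

**Step 4 (The signal is retained).** By (F1), a union bound and Assumption 3(ii), both $\|\eta_t\|_\infty$ are at most $\sqrt V/16$ with probability at least $1-e^{-cnV}\ge3/4$. On this event, (10) gives $|\langle\hat\tau_M-\tau_c,\varphi_J\rangle|\le|a|/2$. Hence

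$$
\langle\hat\tau_M,\tau_c\rangle\ge a^2/2 . \tag{14}
$$

By (13), (14) and Markov's inequality, $\operatorname{Corr}^2\ge c\rho$ with probability at least $1/2$. This proves the first claim. ∎

### B.2 Proof of Proposition 2(ii)

Let $\bar\eta=\max_j|\eta_{1,j}-\eta_{0,j}|$. Since $n\ge\log N$, (F1) and a union bound give $\mathbb E\bar\eta^2\le C\log N/n$. The selection rule ensures that $|\langle\tau_c,\varphi_{\hat\jmath}\rangle|\ge|a|-2\bar\eta$. Therefore

$$
\|\hat\tau_M-\tau_c\|^2\le a^2-\langle\tau_c,\varphi_{\hat\jmath}\rangle^2+\bar\eta^2\le4|a|\bar\eta+\bar\eta^2 . \tag{15}
$$

Take expectations and apply (8) and Assumption 3(ii). ∎

### B.3 Proof of Proposition 2(iii)

We project out the common baseline, as Gao and Wang (2022) do. Let $P$ be the projection onto the orthogonal complement of the columns of $\mathbf X$, and let $Q=P\operatorname{diag}(Z)\mathbf X$.

The vector $(X,2ZX)$ is isotropic and sub-Gaussian, and $d\le n/(4C_0)$. By (F3), with probability at least $1-2e^{-cn}$, every $v\in\mathbb R^d$ satisfies

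$$
\|Qv\|=\min_\beta\|\mathbf X\beta+\operatorname{diag}(Z)\mathbf Xv\|\ge\sqrt m\,\|v\|/4 .
$$

Write $\hat\tau_M(x)-\tau_M(x)=v^\top x$. Then $v\in\operatorname{span}(W_{\hat\jmath},W_J)$. After minimizing over $\beta$, comparison of the fitted loss with the loss at the true CATE gives $\|Qv\|^2\le2\langle\mathbf u,Qv\rangle$, where $\mathbf u=(u_i)$.

Let $P_j$ be the projection onto $Q\operatorname{span}(W_j,W_J)$, which has dimension at most two. Then $\|Qv\|\le2\max_j\|P_j\mathbf u\|$. The vector $\mathbf u$ is independent of the design, so (F2) gives $\mathbb E\max_j\|P_j\mathbf u\|^2\le C\log N$. Hence

$$
\mathbb E\min\{1,\|\hat\tau_M-\tau_c\|^2/a^2\}\le\frac{C\log N}{nV}+2e^{-cn}\le\frac{C\log N}{nV}. \tag{16}
$$

The claim follows from (8). ∎

## Appendix C. Inference and Asymptotic Properties

### C.1 Proof of Proposition 3(i)

If $\tilde w=0$ or there are no treated units, the system is singular and the error is infinite. In those cases we set the ratios below to zero. Write

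$$
M_i=Z_i\tau_M(X_i)+R_i,\qquad R_i=\tfrac12(\mu_0+\mu_1)(X_i)+u_i .
$$

The denominator of (2) equals

$$
\tfrac14\sum_i\tilde w_i\tau_M(X_i)+\sum_iZ_i\tilde w_iR_i .
$$

**Step 1 (Signal in the denominator).** Take $\mathcal O$ and $\mathbf M_t$ to refer to the whole sample. The vector $w$ is a function of $(\mathbf M_1,\mathcal O)$ minus a function of $(\mathbf M_0,\mathcal O)$. The map from $w$ to $\Delta=\mathbf X^\top\tilde w$ is linear and determined by $\mathcal O$. So Lemma 3 applies to $\Delta$.

By Assumption 3(ii) and $\Psi\le1$, we obtain $\mathbb E_\Pi\Psi\le C\rho$. Moreover,

$$
\Big|\sum_i\tilde w_i\tau_M(X_i)\Big|=|a|\,|\langle\Delta,e\rangle|\le\sqrt{3V}\,\|\mathbf X\|_{\rm op}\|\tilde w\|\sqrt\Psi .
$$

Since $d\le n$, (F3) and the Cauchy–Schwarz inequality bound the expected ratio of this sum to $\|\tilde w\|$ by $C\sqrt{nV\rho}$.

**Step 2 (Noise in the denominator).** Let $I$ be a fold and let $\bar w_I$ be the mean weight in it. Define

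$$
D_I=\frac{|\sum_IZ_i(w_i-\bar w_I)R_i|}{\{\sum_I(w_i-\bar w_I)^2\}^{1/2}}+\frac{|\sum_IZ_iR_i|}{\sqrt{|I|}} .
$$

We have $\sum_I\tilde w_i^2=\sum_I(w_i-\bar w_I)^2+|I|(\bar w_I-\bar w)^2$. It follows that $|\sum_IZ_i\tilde w_iR_i|\le D_I(\sum_I\tilde w_i^2)^{1/2}$.

Condition on the surfaces, the seed, the other folds and $(X_i,u_i)_{i\in I}$. The $w_i$ and $R_i$ in the fold are then fixed, while the $Z_i$ are independent and symmetric. By (F2),

$$
\mathbb ED_I^2\le\mathbb E\max_iR_i^2\le C\log n .
$$

Summing over the folds gives $|\sum_iZ_i\tilde w_iR_i|\le\|\tilde w\|(\sum_ID_I^2)^{1/2}$. Combine this with Step 1 and apply Markov's inequality. With probability at least $3/4$, the absolute value of the denominator is at most $C\|\tilde w\|\sqrt{nV\rho+K\log n}$.

**Step 3 (The numerator).** Condition on everything except the $\varepsilon_{Y,i}$. The numerator of (2) is then Gaussian with standard deviation $\|\tilde w\|/2$. Whatever its mean, its absolute value is at least $\|\tilde w\|/8$ with probability at least $3/4$. The events in Steps 2 and 3 occur together with probability at least $1/2$. ∎

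### C.2 Proof of Proposition 3(ii) and (iii)

**Lemma 4.** *Let $r=r_n\in(0,1]$ satisfy $nVr/\log n\to\infty$. Suppose that each fitted weight $f=\hat\tau_M^{(-k)}$ is centred and satisfies $\|f\|^2=O_p(a^2/r)$. Suppose also that $\langle f,\tau_c\rangle\ge a^2/2$ and $\|f\|_4\le n^2$ with probability tending to one. Then*

$$
\hat\theta_2-\theta_2=O_p\{(nVr)^{-1/2}\}.
$$

*If in addition $r=1$ and $\|f-\tau_c\|=o_p(|a|)$, the oracle limit holds.*

*Proof.* We treat each fold $I$ conditionally on its training data, and then add the $K$ contributions.

**Step 1 (Numerator).** The sum $\sum_IZ_if(X_i)\zeta_i$ has mean zero and variance $|I|\sigma_\zeta^2\|f\|^2/4$. It is therefore $O_p(|a|\sqrt{n/r})$.

**Step 2 (Denominator).** The sum $\sum_IZ_if(X_i)M_i$ has mean $|I|\langle f,\tau_c\rangle/4$. Its variance is at most $|I|\,\mathbb E[f^2M^2]$, and for any $x>0$,

$$
\mathbb E[f^2M^2]\le x\|f\|^2+\|f\|_4^2\,(\mathbb E[M^4\mathbf 1\{M^2>x\}])^{1/2}.
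$$

The mediator is sub-Gaussian. With $x=C\log n$, the last term is at most $1/n\le a^2$ when $\|f\|_4\le n^2$. The fluctuation of the sum is thus $O_p(|a|\sqrt{n\log n/r})=o_p(na^2)$.

**Step 3 (Centring).** Since each $f$ is centred, $\bar w=O_p(|a|/\sqrt{nr})$. Replacing $w$ by $\tilde w$ changes the numerator by $O_p(|a|/\sqrt r)$. It changes the denominator by $O_p(|a|\sqrt{n/r})=o_p(na^2)$. The denominator is therefore at least $na^2\{1/8-o_p(1)\}$, which gives the stated rate.

**Step 4 (Limit law).** Under the additional conditions, the denominator is $na^2\{1/4+o_p(1)\}$. Applying Step 1 to $f-\tau_c$ shows that the numerator is

$$
\sum_iZ_i\tau_c(X_i)\zeta_i+o_p(|a|\sqrt n).
$$

The summands have variance $a^2\sigma_\zeta^2/4$ and bounded standardized fourth moments. Lyapunov's theorem and Slutsky's lemma give the limit. ∎

For separate-arm aggregation, take $r=\rho$. The conditions of Lemma 4 follow from (13), (14) and $\|f\|_4\le CL\le Cn$. This proves part (ii).

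For part (iii), first note that $nV/\log N\to\infty$ implies $nV/\log n\to\infty$. This is immediate when $V\ge n^{-1/2}$. Otherwise $\log N\ge4\log n$, by Assumption 3(i).

Under the respective conditions of part (iii), the bounds (12), (15) and (16) give $\|f-\tau_c\|=o_p(|a|)$ for the three learners. Each shared learner returns a multiple of one dictionary element, so it satisfies $\|f\|_4\le C\|f\|$. Lemma 4 with $r=1$ completes the proof. ∎
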